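\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\JJ}{\mathsf{J}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Hidden parities, wiretap codes, and near-optimal separations\\ among diffusion language models}
\author{Claude}
\date{Autonomous unpublished manuscript}

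\begin{document}
\maketitle

\begin{abstract}
The number of forward passes that a diffusion language model needs depends on its corruption process. Chen and Wang recently found distributions on strings of length $d$ that uniform and Gaussian diffusion sample in $\wt\Theta(\sqrt d)$ passes, while masked diffusion with an adversarially perturbed score needs $\wt\Omega(d)$. We widen this quadratic gap to the largest possible one, up to a logarithm, and show that large gaps occur in every direction:
\begin{itemize}[leftmargin=*]
\item For a family of distributions on binary strings, \emph{one} query to a polynomially accurate uniform or Gaussian score suffices, while $\Omega(d/\log d)$ queries to the \emph{exact} masked score are necessary. Over an alphabet of size $\Theta(d)$, the gap between uniform and masked diffusion is $1$ versus $\Omega(d)$.
\item For each of the three paradigms, there is a family of distributions on binary strings on which it needs $\wt\Omega(\sqrt d)$ queries to an approximate score ($\wt\Omega(d)$ for masked diffusion), while each of the other two needs one query, even when its score error is a small constant.
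\end{itemize}
The width of a critical window sets the cost of searching for that window. Whether a search is needed at all depends on what the score reveals at higher noise, and in this respect no two of the three paradigms are comparable.
\end{abstract}

\tableofcontents

\section{Introduction}

A diffusion language model generates a string of $d$ tokens by reversing a corruption process, ideally in far fewer than $d$ forward passes. Three such processes are in wide use. Masked diffusion erases tokens, uniform diffusion replaces them by random tokens, and Gaussian diffusion adds noise to an embedding of them~\cite{AJH21,LTG22}.

Chen and Wang~\cite{CW26}, building on Xun and Price~\cite{XP26}, proved that this choice affects the number of passes. To sample from a random binary code of unknown rate, uniform and Gaussian diffusion take $\wt\Theta(\sqrt d)$ passes, whereas masked diffusion with a suitably perturbed score takes $\wt\Omega(d)$. The reason is that a sampler must search for the \emph{critical window} of noise levels in which the code becomes visible, and masking makes this window narrower by a factor of about $\sqrt d$. The $\wt O(\sqrt d)$ bound for Gaussian diffusion has since been extended to all distributions on the cube~\cite{CCC26,WZ26}.

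These results leave open whether the three paradigms are always polynomially related, and whether the disadvantage of masking on a given family persists when its score is exact. This leads to the question:
\begin{center}
\emph{How far apart can the query complexities of the three paradigms be on the same distributions?}
\end{center}

\paragraph{Framework: score oracle queries.} We use the model of~\cite{CW26}, recalled in Section~\ref{sec:oracles}. A forward pass is a query that names a noise level and a corrupted string, and receives an estimate of the score there. The sampler knows a family of distributions but not which member is the target, and it may process the answers in any way. Our upper bounds hold for every sufficiently accurate oracle. Our lower bounds hold for every adaptive randomized sampler.

\subsection{Result 1: One query versus almost $d$}

Our first result replaces the $\wt O(\sqrt d)$ side of the separation in~\cite{CW26} by a single query, and removes the adversary from the other side.

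\begin{theorem}[Informal, see Theorem~\ref{thm:exact}]\label{thm:inf1}
There is a family of fully supported distributions on $\{\pm1\}^d$ with two properties. A polynomial-time algorithm samples from any member to total variation error $\epsilon$ with one query to a uniform or Gaussian oracle of score error $\mathrm{poly}(\epsilon/d)$. Sampling to total variation error $0.99$ requires $\Omega(d/\log d)$ queries to the exact masked score.

Over an alphabet whose size $S\le d$ is a power of two, one uniform query suffices and $\Omega(d/\log_S d)$ exact masked queries are necessary.
\end{theorem}

\noindent Any distribution can be sampled with $d$ exact masked queries. The separation is therefore optimal up to a factor $O(\log d)$, and up to a constant factor when $S=d^{\Omega(1)}$. A new family is unavoidable, since the bound $\wt O(\sqrt d)$ is tight on the family of~\cite{CW26}.

We take a random affine code of unknown dimension and tilt it slightly by parities on hidden blocks of $O(\log d)$ coordinates. The coefficients of these parities spell out a description of the code. A uniform or Gaussian observation can be generated by erasing most coordinates and then concealing the erasure pattern. Its score thus averages over all patterns, including the $d^{-O(1)}$ fraction that leave a given block intact, and so it displays all the coefficients at once. A masked query has to name one pattern. If it reveals few coordinates, it covers no block. If it reveals many, its assignment is almost certainly inconsistent with the code. In both cases the true conditional marginals are exactly uniform.

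\subsection{Result 2: Robust separations in every direction}

The sampler in Theorem~\ref{thm:inf1} reads polynomially small features of the score, so one might suspect that the gap is a matter of numerical precision. One might also suspect that masking is simply the weakest process. Our second result rules out both.

\begin{theorem}[Informal, see Theorem~\ref{thm:all}]\label{thm:inf2}
Let $P$ be any one of masked, uniform, and Gaussian diffusion. There is a family of distributions on $\{\pm1\}^d$ that each of the other two paradigms samples to total variation error $0.01$ with one query, given any oracle whose score error is below an absolute constant. Yet for some $P$-oracles of score error $\eta$, total variation error $0.99$ requires $\Omega(d/\log(d/\eta))$ queries if $P$ is masked diffusion, and $\Omega(\sqrt{d/\log(d/\eta)})$ queries otherwise.
\end{theorem}

\noindent Here score errors are summed over coordinates, and the family depends on $\eta$. For polynomially small $\eta\le1/d$, the gap against masked diffusion is again optimal up to a logarithm. The gap against Gaussian diffusion is optimal up to logarithms as well, because $\wt O(\sqrt d)$ queries of that accuracy suffice for every distribution on the cube (apply \cite[Theorem~1.1]{CCC26} and round). We make no optimality claim for the gap against uniform diffusion.

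The three processes meet the critical window of a random code at the same channel capacity. At equal capacity, however, each of their channels can carry a message that is hidden from either one of the others. We use this to write the name of the target into $O(\log(d/\eta))$ coordinates, so that the other two paradigms can read it above the window and $P$ cannot. Below the window, a random code keeps the queries of $P$ away from the data.

\subsection{Related work}

\paragraph{Query complexity of diffusion sampling.} The closest work is~\cite{CW26}. Random codes of unknown rate, the oracle with three regimes in Section~\ref{sec:adv}, and the coupling with a null oracle all come from~\cite{XP26,CW26}. Chen, Cong, and Li~\cite{CCL25} proved an $\Omega(d)$ bound for exact conditional marginals using MDS codes of unknown dimension. Anari, Gao, and Rubinstein~\cite{AGR24} used linear constraints on hidden blocks to bound the number of parallel rounds; see~\cite{KW26} for Gaussian diffusion. Thus hardness for exact masked scores is not itself new. The point of Theorem~\ref{thm:inf1} is that it occurs on a family that the other paradigms sample in one query.

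\paragraph{Other comparisons of corruption processes.} Zhang et al.~\cite{ZLJ26} show that the ability to revise tokens can lower the number of rounds from $\Theta(\log d/\log\log d)$ to two, when each round is an $\mathsf{AC}^0$ circuit. Ghio et al.~\cite{GDKZ24} compare the computational hardness of denoising. Both concern the cost of computing a denoiser, which the oracle model does not charge for.

\paragraph{Sources of the techniques.} Planting information that only one query model can reach is in the spirit of cheat sheets~\cite{ABK16}. Section~\ref{sec:wiretap} consists of classical facts, reproved in the form we need: wiretap coding~\cite{Wyn75,CK78}, its analysis by soft covering~\cite{HV93,Hay06}, and van Dijk's concavity criterion for the less noisy order~\cite{vD97}. Symmetric channels of equal capacity are compared in~\cite{GNSW}. Passing to a family of polynomial size by random sampling follows Newman~\cite{New91}.

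\subsection*{Organization}
Section~\ref{sec:prelim} fixes the model and collects tools. Sections~\ref{sec:exact} and~\ref{sec:all} prove the two results and can be read independently. Routine proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $d$ is always sufficiently large. We write $\wh q$ for the output law of a sampler.

\subsection{Score oracles}\label{sec:oracles}

Let $X\sim q$ take values in $\Sigma^d$. Each paradigm has a set of \emph{levels}, and at each level it produces a corrupted observation $Y$. An oracle is a function of a level and a possible value of $Y$. Its \emph{loss} at a level is defined as follows.
\begin{itemize}[leftmargin=*]
\item \emph{Masked diffusion.} At level $m\in\{0,\dots,d-1\}$, we have $Y=(I,X_I)$ for a uniformly random $m$-element set $I\subseteq[d]$. The oracle estimates $q_{i\mid I}=\law(X_i\mid X_I)$ for every $i\notin I$. Its loss is $\EE\sum_{i\notin I}\KL(q_{i\mid I}\,\|\,\wh q_{i\mid I})$.
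\item \emph{Uniform diffusion.} At level $t>0$, each coordinate is independently kept with probability $e^{-t}$ and otherwise resampled uniformly. Let $q_t=\law(Y)$, and let $y^{i\leftarrow a}$ be $y$ with coordinate $i$ set to $a$. The oracle estimates $s^q(y)[i,a]=q_t(y^{i\leftarrow a})/q_t(y)$. Its loss is $\EE\sum_{i,a}\psi(s^q(Y)[i,a],\wh s(Y)[i,a])$, where $\psi(u,v)=v-u+u\log(u/v)$.
\item \emph{Gaussian diffusion.} Here $\Sigma=\{\pm1\}$. At level $t>0$, we have $Y=e^{-t}X+\sigma_tG$, where $\sigma_t^2=1-e^{-2t}$ and $G$ is standard Gaussian. By Tweedie's formula, a score estimate is equivalent to an estimate $\wh\mm$ of $\EE[X\mid Y]$. Its loss is $e^{-2t}\,\EE\|\wh\mm(Y)-\EE[X\mid Y]\|_2^2$.
\end{itemize}
In the notation of~\cite{CW26}, these losses are $(d-m)\epsilon_{\sf mask}$, $\epsilon_{\sf unif}$, and $\epsilon_{\sf gauss}^2$. An oracle is \emph{$\eta$-accurate} if its loss is at most $\eta$ at every level. Applying $\log x\le x-1$ at $x=\sqrt{v/u}$ and at $x=u/v$ gives
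\begin{equation}\label{eq:psi}
(\sqrt u-\sqrt v)^2\le\psi(u,v)\le(u-v)^2/v\,.
\end{equation}

\subsection{Soft bits}\label{sec:soft}

For $\Sigma=\{\pm1\}$ the three paradigms have a common description. Let $\tau_i$ be the posterior mean of $X_i$ under the uniform prior. Thus $\tau_i=X_i\mathbf 1[i\in I]$ for masked diffusion, $\tau_i=e^{-t}Y_i$ for uniform diffusion, and $\tau_i=\tanh(e^{-t}Y_i/\sigma_t^2)$ for Gaussian diffusion. At a given level, $\tau$ and $Y$ determine each other.

Let $\nu$ be the law of $\tau$ when $X$ is uniform. For $a\in[-1,1]^d$, let $\mu_a$ be the product measure on the cube with mean $a$. If $X\sim\mu_a$, and in particular if $X=a$ is a fixed string, then $\tau$ has density
\[
L_a(\tau)\triangleq\prod_{i=1}^d(1+a_i\tau_i)
\]
with respect to $\nu$. For general $q$ the density is $F_q(\tau)\triangleq\EE_{x\sim q}L_x(\tau)$. We write $\mm^q(\tau)\triangleq\EE[X\mid\tau]$, and set $\mm^q=0$ where $F_q=0$. The \emph{capacity} of a level is
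\[
\II\triangleq\EE_\nu(1+\tau_1)\log(1+\tau_1)\,.
\]

\begin{lemma}\label{lem:soft}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Wherever $F_q>0$, we have $\mm^q_i=\tau_i+(1-\tau_i^2)\,\partial_iF_q/F_q$.
\item Condition on $X=x$. For masked diffusion, $\log L_x(\tau)=d\,\II$. At every level of uniform or Gaussian diffusion, $\Pr[|\log L_x(\tau)-d\,\II|>u]\le2e^{-cu^2/d}$ for $0\le u\le d$.
\end{enumerate}
\end{lemma}

\noindent The next lemma converts between losses and errors in the posterior mean.

\begin{lemma}\label{lem:loss}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item At a level of capacity in $[0.1,0.6]$, the answer of an $\eta$-accurate oracle for $q$ can be converted into a vector $\wh\mm$ with $\EE\|\wh\mm-\mm^q\|_2^2\le C\eta$.
\item Let $\pi=\mu_a$ with $\|a\|_\infty\le1-c$. If the target is $q$ and an oracle gives the exact answer for $\pi$ at $\tau$, then the integrand of its loss at $\tau$ is at most $C\Gamma\|\mm^q(\tau)-\mm^\pi(\tau)\|_1$. Here $\Gamma=(1-e^{-t})^{-2}$ for uniform diffusion and $\Gamma=1$ otherwise.
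\end{enumerate}
\end{lemma}

\noindent Both lemmas are proved in Appendix~\ref{app}.

Uniform and Gaussian diffusion corrupt coordinates independently. The \emph{memoryless version} of masked level $m$ reveals each coordinate independently with probability $m/d$. Level $m$ is obtained from it by conditioning on $|I|=m$, an event that is independent of $X$ and has probability at least $1/(d+1)$. Hence \emph{passing from the memoryless version to the level multiplies probabilities and total variation distances by at most $d+1$.} If we allow any revealing probability, each paradigm has one memoryless channel of each capacity $\kappa\in(0,\log2)$, and the law of $\tau_1$ is weakly continuous in $\kappa$.

\subsection{Information-theoretic tools}

At a fixed level or memoryless channel, define the \emph{discrepancy} of two distributions on the cube by
\[
\Delta(q,p)\triangleq\sum_{i}\TV\bigl(\law_q(X_i,\tau),\law_p(X_i,\tau)\bigr)\,.
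\]
It satisfies the triangle inequality, and it bounds the total variation distance between the two laws of $\tau$. Within one paradigm it can only decrease as the noise increases, since the noisier observation can be simulated from the cleaner one. Moreover,
\begin{equation}\label{eq:mean}
\EE_q\|\mm^q(\tau)-\mm^p(\tau)\|_1\le4\Delta(q,p)\,.
\end{equation}
Indeed, $F_q|\mm_i^q-\mm_i^p|\le|F_q\mm_i^q-F_p\mm_i^p|+|F_q-F_p|$, and each term on the right integrates to at most twice the $i$-th summand of $\Delta$. We also use the following form of the soft covering lemma~\cite{HV93,Hay06}, proved in Appendix~\ref{app}.

\begin{lemma}[Soft covering]\label{lem:cover}
Let $U\to X\to\tau$ be a Markov chain with $X\in\{\pm1\}^d$. Suppose that given $U=u$, the observation $\tau$ has density $G_u$ with respect to a fixed probability measure. Let $p=\law(X)$, and let $q$ be the law of $X$ when $U$ is instead drawn from the empirical measure of $M$ independent copies of $U$. Then for every $r>0$,
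\[
\EE\,\Delta(q,p)\le d\,\bigl(\Pr[G_U(\tau)>Me^{-r}]+e^{-r/2}\bigr)\,.
\]
\end{lemma}

\noindent Both lower bounds end with the coupling argument of~\cite{XP26,CW26}.

\begin{lemma}[Coupling]\label{lem:couple}
Let $\omega$ be a random index of a target $q_\omega$, an oracle $\calO_\omega$, and a set $\calC_\omega$ with $q_\omega(\calC_\omega)\ge1-\alpha$. Let $\calO_0$ be a fixed oracle. Suppose that $\calO_\omega$ and $\calO_0$ differ on each fixed query with probability at most $\alpha$, and that each fixed string lies in $\calC_\omega$ with probability at most $\alpha$. Then every sampler making at most $Q$ queries to $\calO_\omega$ has $\EE_\omega\TV(\wh q,q_\omega)\ge1-(Q+2)\alpha$.
\end{lemma}

\begin{proof}
Fix the sampler's randomness and run it against $\calO_0$. This determines at most $Q$ queries and an output $x$, none of which depends on $\omega$. With probability at least $1-(Q+1)\alpha$, the oracle $\calO_\omega$ agrees with $\calO_0$ on these queries and $x\notin\calC_\omega$. The run against $\calO_\omega$ then also outputs $x$. Hence $\EE_\omega\wh q(\calC_\omega)\le(Q+1)\alpha$, and $\TV(\wh q,q_\omega)\ge q_\omega(\calC_\omega)-\wh q(\calC_\omega)$ finishes the proof.
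\end{proof}

\noindent By Markov's inequality, $\EE\,\TV\ge1-\rho^2$ implies that $\TV\ge1-\rho$ with probability at least $1-\rho$. This is the form in which~\cite{CW26} state their lower bounds.

\section{One query can replace $\wt\Omega(d)$ exact masked queries}\label{sec:exact}

In this section we prove the formal version of Theorem~\ref{thm:inf1}. The targets have full support, so the exact masked oracle is uniquely defined on every query.

\begin{theorem}\label{thm:exact}
There are absolute constants $B,C,c_0,d_0>0$ such that the following holds. Let $d\ge d_0$, and let $S=|\Sigma|$ be a power of two with $2\le S\le d$. There are fully supported distributions $\{q_\omega\}$ on $\Sigma^d$ and a prior on $\omega$ with these properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For each $\epsilon\in[e^{-c_0d},1/2]$, a sampler with one query achieves $\TV(\wh q,q_\omega)\le\epsilon$ for every $\omega$ and every $(\epsilon/d)^B$-accurate uniform oracle for $q_\omega$. For $S=2$ the same holds for Gaussian oracles. Both samplers use $\mathrm{poly}(d)$ real operations in expectation.
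\item Every sampler making at most $Q$ queries to the exact masked oracle satisfies
\[
\EE_\omega\TV(\wh q,q_\omega)\ge1-C(Q+1)\frac{\log_Sd}{d}\,.
\]
\end{enumerate}
\end{theorem}

\noindent Section~\ref{sec:cons1} constructs the family. Section~\ref{sec:read} recovers $\omega$ from one uniform or Gaussian query. Section~\ref{sec:low1} analyzes masked queries and completes the proof.

\subsection{Construction of the tilted affine code}\label{sec:cons1}

Identify $\Sigma$ with the field $\FF=\FF_S$, and fix a nontrivial additive character $\chi:\FF\to\{\pm1\}$. For $S=2$, the map $\chi$ identifies $\Sigma$ with $\{\pm1\}$. Write $\chi_v(x)=\chi(\sum_iv_ix_i)$ for $v\in\FF^d$, and set
\[
b=\lceil3\log d\rceil\,,\qquad n=\lfloor d/b\rfloor\,,\qquad D=d\cdot16^b\,,\qquad\xi=\frac1{8d^2D^2}\,.
\]
Both $D$ and $1/\xi$ are $d^{O(1)}$. A \emph{key} $\omega=(k,H,h,A_1,\dots,A_n)$ is drawn as follows. The integer $k$ is uniform in $[d/4,d/3]$. Given $k$, draw independently a uniform Toeplitz matrix $H\in\FF^{(d-k)\times d}$, a uniform $h\in\FF^{d-k}$, and a uniform sequence of disjoint $b$-element \emph{blocks} $A_1,\dots,A_n\subseteq[d]$. Let $\calC_\omega=\{x:Hx=h\}$.

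The triple $(k,H,h)$ can be written with at most $3d\log_2S$ bits. Since $4bn(S-1)\ge3d\log_2S$, we can pad this string and cut it into integers $a_{j,r}\in[0,16^b)$, indexed by $j\in[n]$ and $r\in\FF\setminus\{0\}$. Put $N_{j,r}=j+d\,a_{j,r}\in[1,D]$ and
\begin{equation}\label{eq:f}
f(x)\triangleq1+\xi\sum_{j=1}^n\sum_{r\ne0}N_{j,r}\,\chi\Bigl(r\sum_{i\in A_j}x_i\Bigr)\,.
\end{equation}
The coefficients $\xi N_{j,r}$ sum to at most $d^2\xi D=1/(8D)$. Hence $p(x)\triangleq S^{-d}f(x)$ is a probability distribution. The target is
\begin{equation}\label{eq:q}
q_\omega(x)\triangleq(1-2^{-d})\,S^{-k}f(x)\,\mathbf 1[x\in\calC_\omega]+2^{-d}S^{-d}\,.
\end{equation}
Its normalization is checked in the next lemma.

Let $\mathcal V$ consist of $0$ and the vectors $r\mathbf 1_{A_j}$. These are the frequencies in Eq.~\eqref{eq:f}, and $|\mathcal V|\le d^2$. Call $J\subseteq[d]$ \emph{free} if no vector $H^\top u+v$ with $u\ne0$ and $v\in\mathcal V$ has its support contained in $J$.

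\begin{lemma}\label{lem:free}
Given $k$ and the blocks, a fixed set $J$ fails to be free with probability at most $d^2S^{|J|-k}$. If $J$ is free, then $q_\omega$ is a probability distribution, and its marginal on $J$ equals that of $(1-2^{-d})p+2^{-d}\,\Unif(\Sigma^d)$.
\end{lemma}

\begin{proof}
For $u\ne0$, the vector $H^\top u$ is uniform. To see this, let $u_l$ be the first nonzero entry of $u$. Entry $i$ of $H^\top u$ involves the diagonal of $H$ through $(l,i)$, and no earlier entry does. So each $H^\top u+v$ is supported in $J$ with probability $S^{|J|-d}$, and a union bound gives the first claim.

For the second claim, expand the indicator of the code:
\[
S^{d-k}f(x)\,\mathbf 1[Hx=h]=f(x)+f(x)\sum_{u\ne0}\chi(\langle u,h\rangle)\,\chi_{H^\top u}(x)\,.
\]
The last term is a linear combination of characters $\chi_{H^\top u+v}$ with $u\neq0$ and $v\in\mathcal V$. If $J$ is free, averaging over the coordinates outside $J$ annihilates each of them. This holds for any values of the coefficients, so their dependence on $(H,h)$ is harmless.
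\end{proof}

\noindent Let $\mathbf J\subseteq[d]$ contain each coordinate independently with probability $1/8$. Call a key \emph{good} if $\Pr_{\mathbf J}[\mathbf J\text{ is not free}]\le e^{-d/200}$. By Hoeffding's inequality and Lemma~\ref{lem:free}, the average of this probability over keys is at most
\[
\Pr[|\mathbf J|>3d/16]+d^2S^{-d/16}\le e^{-d/128}+d^22^{-d/16}\,.
\]
By Markov's inequality, a key is good with probability $1-e^{-\Omega(d)}$. Our family consists of the $q_\omega$ with good keys, and our prior is the law of the key conditioned on being good.

\subsection{Reading the key from one query}\label{sec:read}

Fix a good key and write $q=q_\omega$. We query uniform diffusion at $e^{-t}=1/8$ and Gaussian diffusion at $e^{-t}/\sigma_t=1/8$. At these levels only the tilt is visible.

\begin{lemma}\label{lem:close}
At the uniform level above, $\TV(q_t,p_t)\le e^{-d/250}$. At the Gaussian level above, $\Delta(q,p)\le e^{-d/250}$.
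\end{lemma}

\begin{proof}
In both cases $Y$ can be simulated from $(\mathbf J,X_{\mathbf J})$. This is immediate for uniform diffusion. For Gaussian diffusion, the laws $N(\pm1/8,1)$ are within total variation distance $1/8$, so they share a mixture component of weight $7/8$. We output a draw from that component on erased coordinates, and a draw from the appropriate remainder on the others.

It follows that $(X_i,Y)$ can be simulated from $(\mathbf J,X_{\mathbf J\cup\{i\}})$. The set $\mathbf J\cup\{i\}$ has the law of $\mathbf J$ conditioned on $i\in\mathbf J$, so it is free except with probability $8e^{-d/200}$. By Lemma~\ref{lem:free}, the laws of $(X_i,Y)$ under $q$ and $p$ are within $8e^{-d/200}+2^{-d}$. Summing over $i$ proves both bounds.
\end{proof}

\noindent To recover the key, it is enough to learn for each coordinate $i$ either that it lies in no block or the integers $(N_{j,r})_r$ of its block. Their residue modulo $d$ is $j$, and their quotients are the $a_{j,r}$. We will use the elementary bound
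\begin{equation}\label{eq:round}
|N/F-N|\le1/7\qquad\text{whenever }0\le N\le D\text{ and }|F-1|\le1/(8D)\,.
\end{equation}

\begin{proposition}[Uniform diffusion]\label{prop:readU}
One query to an $\eta$-accurate uniform oracle recovers $\omega$ except with probability $d^{O(1)}(\eta+e^{-d/250})$.
\end{proposition}

\begin{proof}
Query a uniformly random $y\in\Sigma^d$. The noise multiplies each nonconstant character in Eq.~\eqref{eq:f} by $8^{-b}$, so $p_t(y)=S^{-d}F(y)$ with $F=1+8^{-b}(f-1)$. For $r\ne0$ and $i\in A_j$, orthogonality of characters gives
\[
\frac{8^b}{\xi}\,\Bigl|\frac1S\sum_{a\in\FF}\chi(ra)\,s^p(y)[i,a]\Bigr|=\frac{N_{j,r}}{F(y)}\,.
\]
The left side is zero if $i$ lies in no block. The algorithm evaluates it with $\wh s$ in place of $s^p$ and rounds to the nearest integer. By Eq.~\eqref{eq:round}, this succeeds whenever $\|\wh s(y)-s^p(y)\|_\infty\le\zeta\triangleq8^{-b}\xi/4$. Note that $1/\zeta=d^{O(1)}$.

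Suppose first that $y\sim q_t$. Since $s^p\le2$, for each $(i,a)$ we have
\[
\EE_{q_t}\bigl|s^q[i,a]-s^p[i,a]\bigr|\le\sum_y|q_t(y^{i\leftarrow a})-p_t(y^{i\leftarrow a})|+2\sum_y|q_t(y)-p_t(y)|\le(2S+4)e^{-d/250}\,.
\]
By Markov's inequality, except with probability $d^{O(1)}(\eta+e^{-d/250})$, every entry satisfies both $|s^q-s^p|\le\zeta/2$ and $\psi(s^q,\wh s)\le\zeta^2/100$. In that case $s^q\le3$, and Eq.~\eqref{eq:psi} gives $|\wh s-s^q|\le\zeta/2$, so the algorithm succeeds. Replacing $q_t$ by $p_t$ adds at most $e^{-d/250}$ to the failure probability. Replacing $p_t$ by the uniform law at most doubles it, because $F\ge1/2$.
\end{proof}

\noindent A Gaussian query attenuates each coefficient by a factor that depends on its block. We therefore find the blocks first.

\begin{proposition}[Gaussian diffusion]\label{prop:readG}
Let $S=2$ and $0<\zeta\le1/(16D)$. One query to an $\eta$-accurate Gaussian oracle recovers $\omega$ except with probability $d^{O(1)}\bigl(\sqrt\zeta+\zeta^{-6}(\eta+e^{-d/250})\bigr)$.
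\end{proposition}

\begin{proof}
Query the corruption of a uniformly random string, so that $\tau\sim\nu$. Write $N_j=N_{j,1}$ and $\tau^A=\prod_{i\in A}\tau_i$. Then $F_p=1+\xi\sum_jN_j\tau^{A_j}$, so $|F_p-1|\le1/(8D)$. Lemma~\ref{lem:soft}(a) gives
\[
R_i\triangleq\frac{\tau_i(\mm^p_i-\tau_i)}{1-\tau_i^2}=\begin{cases}\xi N_j\tau^{A_j}/F_p&\text{if }i\in A_j,\\0&\text{if $i$ lies in no block.}\end{cases}
\]
Let $\wh R_i$ be the same expression with $\wh\mm$ in place of $\mm^p$. Consider three events:
\begin{enumerate}[label=(E\arabic*),itemsep=0pt]
\item the numbers $0,\xi N_1\tau^{A_1},\dots,\xi N_n\tau^{A_n}$ are pairwise at least $\zeta$ apart;
\item $1-\tau_i^2\ge\zeta$ for all $i$;
\item $\|\wh\mm-\mm^p\|_\infty\le\zeta^3$.
\end{enumerate}

\paragraph{Decoding.} On these events $|\wh R_i-R_i|\le\zeta^2\le\zeta/16$, while the values of $R_i$ on different blocks are at least $\zeta/2$ away from each other and from $0$. Discard the coordinates with $|\wh R_i|\le\zeta/4$, and group the rest by the relation $|\wh R_i-\wh R_{i'}|\le\zeta/4$. The groups are exactly the blocks. By (E1) we have $\xi|\tau^{A_j}|\ge\zeta/D$. So for $i\in A_j$, the ratio $\wh R_i/(\xi\tau^{A_j})$ is within $D\zeta\le1/16$ of $N_j/F_p$. By Eq.~\eqref{eq:round}, it rounds to $N_j$.

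\paragraph{Probability of the events.} The $\tau_i$ are independent copies of $\tanh W$, where $W$ is a fixed mixture of two Gaussians with density $g$. The density of $\tau_i$ at $\tanh x$ is $g(x)\cosh^2x$, which is bounded. Hence (E2) fails with probability $O(d\zeta)$, and $\EE|\tau_1|^{-1/2}\le C$. Fix $i\in A_j$ and a real number $a$. Integrating first over $\tau_i$ and using $\min\{1,x\}\le\sqrt x$,
\[
\Pr\bigl[|\xi N_j\tau^{A_j}-a|<\zeta\bigr]\le\EE\min\Bigl\{1,\frac{C\zeta}{\xi|\tau^{A_j\setminus\{i\}}|}\Bigr\}\le C^b\sqrt{\zeta/\xi}=d^{O(1)}\sqrt\zeta\,.
\]
Different blocks are independent, so (E1) fails with probability $d^{O(1)}\sqrt\zeta$.

If the query were the corruption of a sample from $q$, then (E3) would fail with probability $O(\zeta^{-6}(\eta+e^{-d/250}))$. This follows from the accuracy of the oracle, Eq.~\eqref{eq:mean}, Lemma~\ref{lem:close}, and Markov's inequality. As before, passing from $q$ to $p$ adds at most $e^{-d/250}$, and passing from $p$ to the uniform law costs a factor of two.
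\end{proof}

\subsection{Indistinguishability under masked queries}\label{sec:low1}

Let $\calO_0$ be the oracle that always returns uniform marginals.

\begin{proposition}\label{prop:maskednull}
Fix a query $(I,x_I)$. With probability $1-O(\log_S(d)/d)$ under the prior, the exact masked oracle for $q_\omega$ agrees with $\calO_0$ on this query.
\end{proposition}

\begin{proof}
Let $m=|I|$ and $\ell=1+\lceil4\log_Sd\rceil$. We bound the exceptional events for an unconditioned key. Conditioning on a good key at most doubles their probabilities. The event $|m-k|<\ell$ has probability $O(\ell/d)$. Fix any other value of $k$.

\paragraph{High-noise regime ($m\le k-\ell$).} Let $J=I\cup\{i\}$ with $i\notin I$. By Lemma~\ref{lem:free}, it fails to be free with probability at most $d^2S^{1-\ell}\le d^{-2}$. Since $|J|\le d/3$, it contains some block with probability at most $n3^{-b}\le d^{-2}$. Thus, except with probability $2/d$, every such $J$ is free and contains no block. The marginal of $p$ on each $J$ is then uniform, and by Lemma~\ref{lem:free} so is that of $q_\omega$. All the conditional marginals are therefore uniform.

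\paragraph{Low-noise regime ($m\ge k+\ell$).} Since $h$ is uniform, each string lies in $\calC_\omega$ with probability $S^{k-d}$. So some extension of $x_I$ lies in $\calC_\omega$ with probability at most $S^{k-m}\le1/d$. If none does, Eq.~\eqref{eq:q} gives all extensions the same positive mass, and the conditional marginals are again uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For (i), take $\zeta=(\epsilon/d)^{B/7}$ in Proposition~\ref{prop:readG}. Choose $B$ large, then $c_0$ small, and then $d_0$ large. The failure probabilities in Propositions~\ref{prop:readU} and~\ref{prop:readG} are then at most $\epsilon$.

Given the key, we sample from $q_\omega$ exactly. With probability $2^{-d}$, output a uniform string. Otherwise draw uniform solutions $x$ of $Hx=h$ by Gaussian elimination, accepting each with probability $f(x)/2\in[1/4,1]$, until one is accepted. If the decoded data do not form a key or the linear system has no solution, output a fixed string.

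For (ii), we have $q_\omega(\calC_\omega)\ge1-2^{-d}$, and under the prior each string lies in $\calC_\omega$ with probability at most $2S^{-2d/3}$. By Proposition~\ref{prop:maskednull}, Lemma~\ref{lem:couple} applies with $\alpha=O(\log_S(d)/d)$.
\end{proof}

\section{Each paradigm can lose to the other two}\label{sec:all}

We now prove the formal version of Theorem~\ref{thm:inf2}. Throughout this section $\Sigma=\{\pm1\}$.

\begin{theorem}\label{thm:all}
There are absolute constants $C,c_0,d_0>0$ such that the following holds. Let $P$ be one of the three paradigms, let $d\ge d_0$, and let $\eta\in(0,1)$ satisfy $\Lambda\triangleq\log(d/\eta)\le c_0d$. There is a family $\{q_\theta\}_{\theta\in\Theta}$ of $d^4$ distributions on $\{\pm1\}^d$ with these properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For each paradigm $V\ne P$, a sampler with one query achieves
\[
\TV(\wh q,q_\theta)\le C\sqrt{\epsilon_{\sf sc}}+\eta/d
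\]
for every $\theta$ and every $\epsilon_{\sf sc}$-accurate $V$-oracle for $q_\theta$. If $\epsilon_{\sf sc}\le c_0$, then for every $\epsilon\in(0,1/2)$, error $\epsilon$ is achieved with $O(\log(1/\epsilon))$ nonadaptive queries.
\item There are $\eta$-accurate $P$-oracles $\calO_\theta$ for the $q_\theta$ such that every sampler making at most $Q$ queries satisfies
\[
\EE_{\theta\sim\Unif(\Theta)}\TV(\wh q,q_\theta)\ge1-C(Q+1)\cdot\begin{cases}\Lambda/d&\text{if $P$ is masked diffusion,}\\\sqrt{\Lambda/d}&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{theorem}

\noindent In both parts the sampler knows the whole family. The members have exponentially long descriptions, and we make no claim about running time.

Section~\ref{sec:wiretap} builds an encoding that $V$ can read and $P$ cannot. Section~\ref{sec:cons2} uses it to construct the family. Section~\ref{sec:ident} gives the sampler, and Section~\ref{sec:adv} constructs the oracles and completes the proof.

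\subsection{Wiretap codes at equal capacity}\label{sec:wiretap}

Let $\kappa_0=\frac12\log2$. For the memoryless channel of paradigm $V$ with capacity $\kappa$, define
\[
\Phi_{V,\kappa}(a)\triangleq\EE_\nu(1+a\tau_1)\log(1+a\tau_1)=\sum_{r\ge1}\frac{a^{2r}\,\EE_\nu\tau_1^{2r}}{2r(2r-1)}\,,\qquad a\in[-1,1]\,.
\]
The odd moments vanish because $\tau_1$ is symmetric. Given $a_1,a_2\in(-1,1)$ with average $\bar a$, put
\[
\JJ_{V,\kappa}(a_1,a_2)\triangleq\tfrac12\Phi_{V,\kappa}(a_1)+\tfrac12\Phi_{V,\kappa}(a_2)-\Phi_{V,\kappa}(\bar a)\,.
\]
This is the mutual information between a uniform choice of $a\in\{a_1,a_2\}$ and the corruption of a bit with mean $a$.

\begin{lemma}\label{lem:incomp}
There are absolute constants $\delta,\gamma\in(0,1/100)$ and, for each pair $V\ne P$, constants $a_1,a_2\in(-1,1)$ and $R>0$, such that whenever $|\kappa-\kappa_0|\le3\delta$,
\[
\JJ_{V,\kappa}(a_1,a_2)\ge R+3\gamma\qquad\text{and}\qquad\JJ_{P,\kappa}(a_1,a_2)\le R-3\gamma\,.
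\]
\end{lemma}

\begin{proof}
The continuous function $\phi=\Phi_{V,\kappa_0}-\Phi_{P,\kappa_0}$ vanishes at $0$. It also vanishes at $\pm1$, because the capacities agree. The law of $\tau_1^2$ is supported on $\{0,1\}$ for masked diffusion, is a point mass in $(0,1)$ for uniform diffusion, and has no atoms for Gaussian diffusion. Distinct laws on $[0,1]$ have distinct moment sequences, so $\phi$ is not identically zero.

A concave function on $[-1,1]$ that vanishes at $-1$, $0$, and $1$ is zero. Hence $\phi$ is not concave, and by continuity there are $a_1,a_2\in(-1,1)$ with $\frac12\phi(a_1)+\frac12\phi(a_2)>\phi(\bar a)$. This says that $\JJ_{V,\kappa_0}(a_1,a_2)>\JJ_{P,\kappa_0}(a_1,a_2)\ge0$. Take $R$ midway between these values, and use continuity in $\kappa$. There are only six pairs $(V,P)$, so one choice of $\delta,\gamma$ serves all of them.
\end{proof}

\noindent For each $V\ne P$, fix a \emph{reading level} of $V$ with capacity in $[\kappa_0-3\delta,\kappa_0-2\delta]$. Also fix a \emph{hiding level} of $P$ with capacity in $[\kappa_0+\delta,\kappa_0+2\delta]$. The hiding level has the larger capacity, and the rates of our random codes will lie in between.

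\begin{lemma}[Wiretap code]\label{lem:wiretap}
There is an absolute constant $c_1>0$ such that the following holds for each $V\ne P$ and all large $n$, with $b=\lceil n/\gamma\rceil$. There are distributions $\{W_z^V\}_{z\in\{\pm1\}^n}$ on $\{\pm1\}^b$ such that, for uniform $Z$:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item at the memoryless version of the reading level of $V$, the message $Z$ can be decoded from a corrupted sample of $W^V_Z$ with error probability at most $e^{-c_1n}$;
\item at the memoryless version of the hiding level, $\EE_Z\,\Delta(W^V_Z,\mu_{\bar a\mathbf 1})\le e^{-c_1n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $a_1,a_2,R$ from Lemma~\ref{lem:incomp}. For each $z$, draw $\lceil e^{Rb}\rceil$ independent uniform words $u\in\{a_1,a_2\}^b$, and let $W_z^V$ be the average of their measures $\mu_u$. Define
\[
\imath(u;\tau)=\sum_{i=1}^b\log\frac{1+u_i\tau_i}{1+\bar a\tau_i}\,.
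\]
Suppose that $u$ is uniform and $\tau$ is a corrupted sample of $\mu_u$. The summands are then independent, bounded by a constant, and have mean $\JJ$ for the channel in question. By Hoeffding's inequality, $|\imath-b\JJ|<\gamma b$ except with probability $2e^{-cb}$.

For (a), look for a unique word with $\imath(u;\tau)>(R+2\gamma)b$ and return its message. The transmitted word passes this test except with probability $2e^{-cb}$. Every other word is independent of $\tau$, so $\EE_ue^{\imath(u;\tau)}=1$ and it passes with probability at most $e^{-(R+2\gamma)b}$. There are at most $2e^{(R+\gamma)b}$ words. The expected error is thus at most $2e^{-cb}+2e^{-\gamma b}$.

For (b), apply Lemma~\ref{lem:cover} in dimension $b$ with $r=\gamma b$. Use the corruption of $\mu_{\bar a\mathbf 1}$ as the reference measure, so that $G_u=e^{\imath(u;\cdot)}$. For each $z$, the expected discrepancy is at most $b(2e^{-cb}+e^{-\gamma b/2})$. Some choice of the words makes the sum of the quantities in (a) and (b) at most its expectation.
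\end{proof}

\subsection{Construction of the empirical measures}\label{sec:cons2}

Set $n=\lceil C_1\Lambda\rceil$ and $b=\lceil n/\gamma\rceil$. Define the window width
\[
w=C_2\Lambda\quad\text{if $P$ is masked diffusion,}\qquad w=C_2\sqrt{d\Lambda}\quad\text{otherwise.}
\]
We choose $C_1$ large, then $C_2$ large, and then $c_0$ small. In particular $n+2b\le d$ and $C_2\Lambda\le w\le\delta d$. We often use $d\le e^\Lambda$. By the Gilbert--Varshamov bound, there is a set $\Theta\subseteq\{\pm1\}^n$ of size $d^4$ whose elements are at pairwise Hamming distance at least $n/4$.

\begin{definition}[Base measure]
For $\theta\in\Theta\cup\{0\}$, let $p_\theta$ be the law of the following string $X$. Draw a uniform $Z\in\{\pm1\}^n$. Given $Z$, draw independently:
\begin{itemize}[itemsep=0pt]
\item each of the first $n$ coordinates $X_i$, with mean $\beta^\theta_i\triangleq Z_i\theta_i/(2\sqrt n)$;
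\item for each of the two paradigms $V\ne P$, a block of $b$ coordinates with law $W^V_Z$;
\item the remaining $d-n-2b$ coordinates uniformly.
\end{itemize}
Let $\pi$ be the product measure that equals the corresponding $\mu_{\bar a\mathbf 1}$ on each block and is uniform elsewhere.
\end{definition}

\noindent The string $Z$ serves as a one-time pad for $\theta$.

\begin{lemma}\label{lem:base}
For every $\theta$, we have $\Delta(p_\theta,\pi)\le e^{-20\Lambda}$ at all levels of $P$ with capacity at most $\kappa_0+\delta$. At either reading level, $Z$ can be decoded from a corrupted sample of $p_\theta$ with error probability at most $e^{-20\Lambda}$.
\end{lemma}

\begin{proof}
Consider the memoryless version of the hiding level. Fix $i$ and condition on $Z$. The parts of $X$ are then independent, so replacing the law of one block by $\mu_{\bar a\mathbf 1}$ moves the law of $(X_i,\tau)$ by at most the discrepancy of that block. After both replacements, $Z$ affects only the first $n$ coordinates, and averaging over $Z$ makes them uniform. The resulting law of $X$ is $\pi$. Hence $\Delta(p_\theta,\pi)\le2de^{-c_1n}$ by Lemma~\ref{lem:wiretap}(b).

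Passing to the hiding level itself costs a factor $d+1$, and noisier levels follow by monotonicity. Likewise, Lemma~\ref{lem:wiretap}(a) gives decoding error at most $(d+1)e^{-c_1n}$. Both bounds are at most $e^{-20\Lambda}$ when $C_1$ is large.
\end{proof}

\noindent Assign to each $\theta\in\Theta$ a power of two $M_\theta$ with $|\log M_\theta-\kappa_0d|\le\delta d$. Spread the assignments evenly, so that each value is used by an $O(1/d)$ fraction of $\Theta$. Let $q_\theta$ be the empirical measure of $M_\theta$ independent samples from $p_\theta$, drawn independently for different $\theta$, and let $\calC_\theta$ be its support.

Since the sampler knows the family, we must rule out a query that tests many members at once. A \emph{halfspace} is a set of the form $\{x\in\{\pm1\}^d:\langle v,x\rangle\ge r\}$. Say that a halfspace $T$ \emph{hits} $\theta$ if
\[
T\cap\calC_\theta\ne\varnothing\qquad\text{and}\qquad|T|\le K_\theta\triangleq2^de^{-w/2}/M_\theta\,.
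\]
Note that $e^{d/4}\le K_\theta<2^d$.

\begin{proposition}\label{prop:family}
With positive probability, both of the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item For every $\theta\in\Theta$, we have $\Delta(q_\theta,p_\theta)\le e^{-20\Lambda}$ at both reading levels, and at every level of $P$ with $d\,\II\le\log M_\theta-w$.
\item Every halfspace hits at most $d^2$ elements of $\Theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider a level with $d\,\II\le\log M_\theta-u$, where $0<u\le d$. Apply Lemma~\ref{lem:cover} with $U=X\sim p_\theta$, $G_x=L_x$, and $r=u/2$. Together with Lemma~\ref{lem:soft}(b), it gives
\[
\EE\,\Delta(q_\theta,p_\theta)\le d\,\bigl(2e^{-cu^2/d}+e^{-u/4}\bigr)\,,
\]
where the first term is absent for masked diffusion. Take $u=\delta d$ at the reading levels. Take $u=w$ at the least noisy level of $P$ with $d\,\II\le\log M_\theta-w$. By the choice of $C_2$ and $c_0$, all three expectations are at most $e^{-30\Lambda}$. By Markov's inequality and monotonicity of $\Delta$, part (a) fails with probability at most $3d^4e^{-10\Lambda}=o(1)$.

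For (b), note that $p_\theta(x)\le2^{n+2b-d}$ for all $x$. A fixed halfspace therefore hits $\theta$ with probability at most
\[
M_\theta K_\theta2^{n+2b-d}=2^{n+2b}e^{-w/2}\le d^{-5}\,,
\]
by the choice of $C_2$. These events are independent over $\theta$, so at least $d^2$ of them occur with probability at most $(d^4\cdot d^{-5})^{d^2}=d^{-d^2}$. Halfspaces have VC dimension at most $d+1$, so by Sauer's lemma the cube has at most $2^{(d+1)^2}$ of them. By a union bound, (b) fails with probability $o(1)$.
\end{proof}

\noindent From now on, fix a family $\{q_\theta\}$ with both properties.

\subsection{Identifying the target from one query}\label{sec:ident}

Fix $V\ne P$. For $\theta\in\Theta$, define $v^\theta=v^\theta(Z,\tau)\in[-1,1]^n$ by
\[
v_i^\theta\triangleq\frac{\tau_i+\beta_i^\theta}{1+\beta_i^\theta\tau_i}\,.
\]
Under $p_\theta$, this equals $\EE[X_i\mid Z,\tau]$. The sampler proceeds as follows.
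\begin{enumerate}[itemsep=0pt]
\item Draw $(Z,X)$ as in the definition of $p_0$, and corrupt $X$ at the reading level of $V$ to obtain $\tau$.
\item Query the oracle at $\tau$, and form $\wh\mm$ as in Lemma~\ref{lem:loss}(a).
\item Let $\wh\theta$ minimize $\|\wh\mm_{[n]}-v^{\theta}\|_2$ over $\theta\in\Theta$, and output a sample from $q_{\wh\theta}$.
\end{enumerate}

\begin{proposition}\label{prop:ident}
Given an $\epsilon_{\sf sc}$-accurate $V$-oracle for $q_\theta$, we have $\Pr[\wh\theta\ne\theta]\le C\sqrt{\epsilon_{\sf sc}}+e^{-\Lambda}$.
\end{proposition}

\begin{proof}
Let $\PP_\theta$ be the joint law of $(Z,X,\tau)$ under $p_\theta$. The sampler draws from $\PP_0$.

\paragraph{The candidates are far apart.} If $\theta'_i\ne\theta_i$, then
\[
|v_i^\theta-v_i^{\theta'}|=\frac{2|\beta^\theta_i|(1-\tau_i^2)}{1-(\beta^\theta_i\tau_i)^2}\ge\frac{1-\tau_i^2}{\sqrt n}\,.
\]
Under $\PP_0$ and the memoryless version of the level, the variables $(1-\tau_i^2)^2\in[0,1]$ for $i\le n$ are independent. Their mean is at least an absolute constant, since the capacity lies in a compact subinterval of $(0,\log2)$. Each $\theta'\ne\theta$ differs from $\theta$ in at least $n/4$ places. By Hoeffding's inequality, there is an absolute constant $c_2>0$ such that $\|v^\theta-v^{\theta'}\|_2\ge6c_2$ for all $\theta'\ne\theta$, except with probability $(d+1)d^4e^{-cn}\le e^{-2\Lambda}$.

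It remains to bound the probability of the event $E=\{\|\wh\mm_{[n]}-v^\theta\|_2\ge3c_2\}$.

\paragraph{The answer is near the correct candidate under $\PP_\theta$.} On $E$, at least one of
\[
\|\wh\mm-\mm^{q_\theta}\|_2\,,\qquad\|\mm^{q_\theta}-\mm^{p_\theta}\|_2\,,\qquad\|\mm^{p_\theta}_{[n]}-v^\theta\|_2
\]
is at least $c_2$. The first two are functions of $\tau$ alone. For a corrupted sample of $q_\theta$, one of these two reaches $c_2$ with probability at most $C(\epsilon_{\sf sc}+e^{-20\Lambda})$, by Lemma~\ref{lem:loss}(a), Eq.~\eqref{eq:mean}, and Proposition~\ref{prop:family}(a). Passing to $p_\theta$ adds at most $e^{-20\Lambda}$.

For the third, $\mm^{p_\theta}_{[n]}=\EE_\theta[v^\theta\mid\tau]$ is the best predictor of $v^\theta$ from $\tau$ in mean square. Compare it with $v^\theta(\wh Z(\tau),\tau)$, where $\wh Z$ is the decoder of Lemma~\ref{lem:base}. This gives $\EE_\theta\|\mm^{p_\theta}_{[n]}-v^\theta\|_2^2\le4ne^{-20\Lambda}$. Altogether, $\PP_\theta(E)\le C(\epsilon_{\sf sc}+ne^{-20\Lambda})$.

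\paragraph{Change of measure.} We have $\mathrm d\PP_\theta/\mathrm d\PP_0=\prod_{i\le n}(1+\beta^\theta_iX_i)$. By Cauchy--Schwarz,
\[
\PP_0(E)^2\le\PP_\theta(E)\cdot\EE_0\prod_{i\le n}\frac1{1+\beta_i^\theta X_i}=\PP_\theta(E)\Bigl(1-\frac1{4n}\Bigr)^{-n}\le\frac43\,\PP_\theta(E)\,.
\]
Hence $\PP_0(E)\le C\sqrt{\epsilon_{\sf sc}}+e^{-2\Lambda}$, and the claim follows.
\end{proof}

\subsection{Adversarial oracle construction}\label{sec:adv}

Let $\calO_0$ be the exact $P$-oracle for $\pi$. Given a query $\tau$, define the list of its most likely sources,
\[
T_\theta(\tau)\triangleq\bigl\{x:\ |\{x':L_{x'}(\tau)\ge L_x(\tau)\}|\le K_\theta\bigr\}\,.
\]
Applying the defining condition to a least likely member of the list shows that $|T_\theta(\tau)|\le K_\theta$. The list is a superlevel set of $x\mapsto L_x(\tau)$, and hence a halfspace. Indeed, $\log L_x(\tau)$ is affine in $x\in\{\pm1\}^d$ for uniform and Gaussian diffusion, and for masked diffusion the list is empty or a subcube.

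\begin{definition}[Adversarial oracle]
At a level of capacity $\II$, the oracle $\calO_\theta$ answers a query $\tau$ as $\calO_0$ does if
\begin{itemize}[itemsep=0pt]
\item $d\,\II\le\log M_\theta-w$, or
\item $d\,\II\ge\log M_\theta+w$ and $T_\theta(\tau)\cap\calC_\theta=\varnothing$, or
\item $F_{q_\theta}(\tau)=0$.
\end{itemize}
Otherwise it gives the exact answer for $q_\theta$.
\end{definition}

\begin{proposition}[Accuracy of the oracle]\label{prop:valid}
Each $\calO_\theta$ is $\eta$-accurate for $q_\theta$.
\end{proposition}

\begin{proof}
The loss is zero at levels with $|d\,\II-\log M_\theta|<w$. At the other levels we use Lemma~\ref{lem:loss}(b), which applies because the means of $\pi$ are constants in $(-1,1)$. Recall that $e^{-\Lambda}=\eta/d$.

\paragraph{High-noise regime ($d\,\II\le\log M_\theta-w$).} The capacity is at most $\kappa_0+\delta$, so $\Gamma=O(1)$. Lemma~\ref{lem:base} and Proposition~\ref{prop:family}(a) give $\Delta(q_\theta,\pi)\le2e^{-20\Lambda}$. By Eq.~\eqref{eq:mean}, the loss is at most $Ce^{-20\Lambda}\le\eta$.

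\paragraph{Low-noise regime ($d\,\II\ge\log M_\theta+w$).} Let $\tau$ be the corruption of $X\sim q_\theta$. The answer is exact whenever $X\in T_\theta(\tau)$, so the loss is at most $C\Gamma d\,\Pr[X\notin T_\theta(\tau)]$. The average of $L_x(\tau)$ over the cube is $1$. By Markov's inequality, every $x$ with $L_x(\tau)\ge M_\theta e^{w/2}$ therefore lies in $T_\theta(\tau)$. Lemma~\ref{lem:soft}(b) and the choice of $C_2$ give
\[
\Pr[X\notin T_\theta(\tau)]\le\Pr[\log L_X(\tau)<d\,\II-w/2]\le e^{-20\Lambda}\,.
\]
This bounds the loss by $\eta$ whenever $\Gamma\le e^{10\Lambda}$.

The remaining case is uniform diffusion with $1-e^{-t}<e^{-5\Lambda}$. Here $L_x(\tau)$ is strictly decreasing in the Hamming distance from $x$ to $Y$. Since $K_\theta\ge e^{d/4}$, the list contains the ball of radius two around $Y$. Thus $\Pr[X\notin T_\theta(\tau)]\le d^3(1-e^{-t})^3$, and the loss is at most $Cd^4(1-e^{-t})\le Ce^{-\Lambda}\le\eta$.
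\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The first claim in (i) follows from Proposition~\ref{prop:ident}. If $\epsilon_{\sf sc}\le c_0$ and $c_0$ is small, then $\wh\theta=\theta$ with probability at least $3/4$. The most frequent value of $\wh\theta$ among $O(\log(1/\epsilon))$ independent trials is then $\theta$ except with probability $\epsilon$. This proves the second claim.

For (ii), the oracles are accurate by Proposition~\ref{prop:valid}. Fix a query $\tau$ at a level of capacity $\II$. If $\calO_\theta$ and $\calO_0$ differ on it, then either $|d\,\II-\log M_\theta|<w$ or $T_\theta(\tau)$ hits $\theta$. The first case covers an $O(w/d)$ fraction of $\Theta$. In the second case, $T_\theta(\tau)$ depends on $\theta$ only through $M_\theta$, so it is one of at most $d$ halfspaces. By Proposition~\ref{prop:family}(b), these hit at most $d^3=|\Theta|/d$ indices in total.

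A single string is also a halfspace, so it lies in at most $d^2$ of the supports $\calC_\theta$. Lemma~\ref{lem:couple} now applies with $\alpha=O(w/d)$, which is the stated bound.
\end{proof}

\section{Outlook}

The query complexities of masked, uniform, and Gaussian diffusion are not polynomially related, even on binary strings. Masked diffusion can need almost $d$ exact queries where the other two need one, and each paradigm can need polynomially many queries where the other two need one of constant accuracy. A ranking of the three must therefore rest on assumptions about the data or on restrictions on the sampler.

Our families are designed for these separations, and our samplers decode the target from the score instead of simulating a reverse process. It would be useful to know which natural assumptions on the data restore a polynomial relation among the paradigms. We have also not combined the two strengthenings: Theorem~\ref{thm:exact} has an exact oracle on the hard side and an efficient sampler, while Theorem~\ref{thm:all} tolerates constant error on the easy side. Finally, our results for Gaussian diffusion concern only the binary embedding.

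\begin{thebibliography}{GDKZ24}\small
\bibitem[ABK16]{ABK16} S.~Aaronson, S.~Ben-David, and R.~Kothari. Separations in query complexity using cheat sheets. \emph{STOC}, 2016.
\bibitem[AGR24]{AGR24} N.~Anari, R.~Gao, and A.~Rubinstein. Parallel sampling via counting. \emph{STOC}, 2024.
\bibitem[AJH+21]{AJH21} J.~Austin, D.~Johnson, J.~Ho, D.~Tarlow, and R.~van den Berg. Structured denoising diffusion models in discrete state-spaces. \emph{NeurIPS}, 2021.
\bibitem[CCC+26]{CCC26} F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang, and M.~S.~Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
\bibitem[CCL25]{CCL25} S.~Chen, K.~Cong, and J.~Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647, 2025.
\bibitem[CK78]{CK78} I.~Csisz\'ar and J.~K\"orner. Broadcast channels with confidential messages. \emph{IEEE Trans. Inf. Theory}, 1978.
\bibitem[CW26]{CW26} S.~Chen and L.~Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
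\bibitem[GDKZ24]{GDKZ24} D.~Ghio, Y.~Dandi, F.~Krzakala, and L.~Zdeborov\'a. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. \emph{PNAS}, 2024.
\bibitem[GNSW10]{GNSW} Y.~Geng, C.~Nair, S.~Shamai, and Z.~V.~Wang. On broadcast channels with binary inputs and symmetric outputs. arXiv:1001.2062, 2010.
\bibitem[Hay06]{Hay06} M.~Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem[HV93]{HV93} T.~S.~Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inf. Theory}, 1993.
\bibitem[KW26]{KW26} Y.~Kou and Y.~Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
\bibitem[LTG+22]{LTG22} X.~L.~Li, J.~Thickstun, I.~Gulrajani, P.~Liang, and T.~Hashimoto. Diffusion-LM improves controllable text generation. \emph{NeurIPS}, 2022.
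\bibitem[New91]{New91} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Inf. Process. Lett.}, 1991.
\bibitem[vD97]{vD97} M.~van Dijk. On a special class of broadcast channels with confidential messages. \emph{IEEE Trans. Inf. Theory}, 1997.
\bibitem[Wyn75]{Wyn75} A.~D.~Wyner. The wire-tap channel. \emph{Bell Syst. Tech. J.}, 1975.
\bibitem[WZ26]{WZ26} S.~Wang and X.~Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
\bibitem[XP26]{XP26} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\bibitem[ZLJ+26]{ZLJ26} J.~Zhang, C.~Liang, H.~Jiang, B.~Yuan, and J.~Zhang. Revision provably reduces sequential computation in diffusion language models. arXiv:2612.19053, 2026.
\end{thebibliography}

\appendix
\section{Deferred proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:soft}}

For $x_i\in\{\pm1\}$, we have $x_i(1+x_i\tau_i)=\tau_i(1+x_i\tau_i)+(1-\tau_i^2)x_i$. Hence $x_iL_x=\tau_iL_x+(1-\tau_i^2)\partial_iL_x$. Averaging over $x\sim q$ and dividing by $F_q$ gives (a).

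At masked level $m$, both $\log L_x(\tau)$ and $d\,\II$ equal $m\log2$. For the other two paradigms, given $X=x$, the variables $\ell_i=\log(1+x_i\tau_i)$ are independent with mean $\II$. They satisfy $\ell_i\le\log2$. Also $\EE e^{-\ell_i}=1$, because $e^{\ell_i}$ is the density of $\tau_i$ with respect to its law under $\nu$. Thus $\EE e^{|\ell_i|}\le3$ at every level, and Bernstein's inequality for subexponential variables gives (b).\qed

\subsection{Proof of Lemma~\ref{lem:loss}}

Throughout, we use $|\mm^q_i-\mm^\pi_i|^2\le2|\mm^q_i-\mm^\pi_i|$. In part (a), the time $t$ lies in a fixed compact subset of $(0,\infty)$. For Gaussian diffusion, both claims are then immediate from the definition of the loss.

For masked diffusion, let $\wh\mm_i$ be the mean of $\wh q_{i\mid I}$ for $i\notin I$, and let $\wh\mm_i=\tau_i=\mm^q_i$ for $i\in I$. The KL divergence between two laws on $\{\pm1\}$ with means $u$ and $v$ is at least $(u-v)^2/2$ by Pinsker's inequality, which gives (a). It is at most their $\chi^2$ divergence $(u-v)^2/(1-v^2)$. This gives (b), since $\mm^\pi_i=a_i$ for $i\notin I$.

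For uniform diffusion, the score is an affine function of the posterior mean:
\[
s^q(y)[i,-y_i]=\EE\Bigl[\frac{1-X_i\tau_i}{1+X_i\tau_i}\Bigm|\tau\Bigr]=\frac{1+e^{-2t}-2\tau_i\mm^q_i}{1-e^{-2t}}\,.
\]
For (a), clip $\wh s(y)[i,-y_i]$ to the range of this function on $[-1,1]$, and invert the function to define $\wh\mm_i$. Clipping does not increase $(\sqrt{s^q}-\sqrt{\wh s})^2$. The range is bounded and the slope is bounded away from zero, so Eq.~\eqref{eq:psi} gives $\psi(s^q,\wh s)\ge c(\wh\mm_i-\mm^q_i)^2$. For (b), the slope has absolute value at most $2/(1-e^{-t})$, and $s^\pi(y)[i,-y_i]=(1-a_i\tau_i)/(1+a_i\tau_i)\ge c/2$. The upper bound in Eq.~\eqref{eq:psi} finishes the proof, since the entries $[i,y_i]$ of both scores equal $1$.\qed

\subsection{Proof of Lemma~\ref{lem:cover}}

Let $\nu'$ be the reference measure and $U_1,\dots,U_M$ the copies of $U$. Fix $i$. For $x\in\{\pm1\}$, put $g_u(x,\tau)=G_u(\tau)\Pr[X_i=x\mid U=u,\tau]$. Twice the $i$-th summand of $\Delta(q,p)$ is
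\[
\sum_{x=\pm1}\int\Bigl|\frac1M\sum_{j=1}^Mg_{U_j}(x,\tau)-\EE\,g_U(x,\tau)\Bigr|\,\mathrm d\nu'(\tau)\,.
\]
Write $g_u=g'_u+g''_u$, where $g'_u=g_u\mathbf 1[G_u\le Me^{-r}]$. By the triangle inequality, the expected contribution of $g''$ is at most $2\Pr[G_U(\tau)>Me^{-r}]$. At each $(x,\tau)$, the empirical average of $g'$ has variance at most $\EE(g'_U)^2/M\le e^{-r}\,\EE g_U$. By Cauchy--Schwarz, the expected contribution of $g'$ is therefore at most
\[
e^{-r/2}\sum_{x=\pm1}\int\sqrt{\EE\,g_U(x,\tau)}\,\mathrm d\nu'(\tau)\le\sqrt2\,e^{-r/2}\,.
\]
Dividing by two and summing over $i$ proves the lemma.\qed

\end{document}
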